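\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fc}{\mathfrak c}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\intr}{\operatorname{int}}

\begin{document}

\title{Exact Spillover Thresholds for Infinite Horizon Convex Mean Field Games with Common Noise and Regime Switching}
\author{Claude}
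\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers infinite horizon mean field games whose linear dynamics are driven by the player's control plus $k$ times its conditional mean. For semidefinite quadratic costs, Wei and Xu obtained a unique equilibrium on the range $k\geqslant-1$. We determine what becomes of this range when the control and state costs are separate convex functions with Lipschitz gradients. For a strongly convex $C^2$ control cost, the equilibrium is unique for all dissipative dynamics and all such state costs if and only if $-2/(\sqrt H+1)\leqslant k\leqslant 2/(\sqrt H-1)$. Here $H$ is the largest ratio of an arithmetic mean of the Hessian to the corresponding harmonic mean. We also treat additive individual noise, with $k>-1$ in each regime, costs that depend on the conditional laws, and a strongly displacement monotone control cost. Each cost in each regime then determines an interval. Under a nondegeneracy condition, and apart from an endpoint case, the game is well-posed for all such dynamics exactly when these intervals have a common point. In particular, switching between two well-posed regimes can create multiple equilibria.
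\end{abstract}

\noindent{\bf Keywords:} mean field games of controls, spillover, common noise, Markovian switching, displacement monotonicity, non-uniqueness

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 49N80, 91A16, 93E20

\section{Introduction}

This work concerns mean field games in which the effort of each player spills over into the dynamics of all the others. Mean field games originate with Huang, Malham\'e and Caines \cite{HMC} and Lasry and Lions \cite{LL}; their probabilistic theory, including common noise, is presented in \cite{CD}. Uniqueness of equilibria is delicate once population averages enter the state equation, even for linear quadratic (LQ) models; see \cite{BSYY,Graber}.

Wei and Xu \cite{WX} recently identified a solvable class of infinite horizon LQ games with common noise and regime switching. Their condition (S1) says that the control acts on the state only through
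\begin{equation}\label{spill}
v_s=u_s+k\,\E[u_s\mid\mathcal F^0_s],\qquad k\geqslant-1,
\end{equation}
where $\mathcal F^0_s$ is the common information. Notably, no upper bound on the spillover coefficient $k$ is needed. We ask whether this is due to the convexity of the costs or to their being quadratic. More precisely, given convex costs, for which $k$ is the equilibrium unique whatever the coefficients of the state equation?

For nonlinear convex games, the main criterion is displacement monotonicity \cite{Ahuja,ARY,GMMZ}. Jackson and M\'esz\'aros \cite{JM} use it for interactions through the controls. Bayraktar and Horikawa \cite{BH} allow the law of the control in the drift and in both volatilities under a related monotonicity condition. Costs involving the control minus a multiple of an average control appear in Kobeissi \cite{Kob}. Further criteria are given in \cite{GM,GMa,LLMW}, and Graber and M\'esz\'aros \cite{GM} expect that more remain to be found. These results give sufficient conditions. To our knowledge, the exact range of $k$ has not been determined for a non-quadratic cost.

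We determine this range for costs that are separated in the control and the state and have Lipschitz gradients. Let the control cost $L$ be strongly convex and $C^2$, and put
$$
H=\sup_{\xi}\ \lambda_{\max}\Big(\E[\nabla^2L(\xi)]\;\E[\nabla^2L(\xi)^{-1}]\Big),
$$
where $\xi$ runs over all random vectors. The game is well-posed for all dissipative dynamics and all convex state costs that do not involve the law if and only if
\begin{equation}\label{range}
-\frac2{\sqrt H+1}\leqslant k\leqslant\frac2{\sqrt H-1}
\end{equation}
(Theorem \ref{Th-range}). The half-line in \eqref{spill} is the case $H=1$, which occurs only for quadratic $L$. If $k>-1$ violates \eqref{range}, uniqueness fails for some dynamics even with the state cost $|x|^2/2$.

The answer for a fixed state cost is different when the individual noise is additive. Let $k>-1$ depend on the regime, and let the costs depend on the conditional laws, with a strongly displacement monotone control cost. Each cost in each regime determines an interval. For nondegenerate state costs, and apart from an endpoint case, the game is well-posed for all such dynamics exactly when these intervals meet (Theorem \ref{Th-add}). For one regime, $L$ as above, and the state cost $\phi(x+h\bar x)$, where $\phi$ is of the same kind as $L$, $\bar x$ is the conditional mean and $h>-1$, the threshold is
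$$
\big|\log\big((1+k)(1+h)\big)\big|=\ell(L)+\ell(\phi),\qquad \ell:=\log\frac{\sqrt H+1}{\sqrt H-1}.
$$
Already at $k=0$ this goes beyond displacement monotonicity, which ends at $|\log(1+h)|=\ell(\phi)$. The criterion also shows that two regimes, each well-posed for all such dynamics, can lose uniqueness when the chain switches between them.

The positive results are proved by testing the equilibrium equation against a multiplier, in the spirit of Peng and Wu \cite{PW}, and applying Zarantonello's contraction \cite{Z}. Our multiplier gives the conditional mean a weight $\lambda$ relative to the fluctuation. For $\lambda=1$ this is the known displacement monotonicity argument, written in the variable $v$. The parameter differs from that of displacement $\lambda$-monotonicity in \cite{LLMW}, which multiplies a mixed state--control term. The estimate of $H$ by a condition number is the matrix Kantorovich inequality \cite{MO}, and the resulting sufficient condition corresponds to Strang's condition for positivity of a Jordan product \cite{Strang}.

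The main work lies in the converse statements. As in converse passivity theorems and the lossless S-procedure \cite{KS,MT}, we show that the absence of a multiplier yields a counterexample. Here the counterexample must have the prescribed nonlinear costs and the same state equation for every player. We obtain it by letting finitely many types of players exchange roles over time. These general constructions use time-dependent coefficients adapted to the common noise and player-specific linear terms, both admitted in \cite{WX}, and an auxiliary state of unrestricted dimension. For asymmetric adjustment costs and a positive discount rate, we show that the scalar equation $\mathrm dX=v\dd s$ already makes \eqref{range} sharp.

Section 2 formulates the game. Section 3 treats additive individual noise, and Section 4 allows it to be multiplicative. Section 5 computes the thresholds and gives the scalar example.

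\section{Preliminaries}

Let $(\Omega,\mathcal F,\mathbb P)$ be the completed product of two probability spaces $\Omega^0$ and $\Omega^1$. The first carries a Brownian motion $W^0$ and an independent, irreducible continuous-time Markov chain $\alpha$ with finite state space $\mathbf M$. These generate the common filtration $\mathbb F^0$. The second carries a Brownian motion $W$ and an independent uniform variable $\upsilon$, known to the player at time $0$. All four generate $\mathbb F$. Filtrations are augmented, and the Brownian motions are scalar for ease of notation.

We write $\E^1$ and $\mathcal L^1$ for expectation and law with respect to $\omega^1$. On adapted processes they give the conditional mean and law given $\mathcal F^0_s$. Fix $\kappa\in\R$, and let $\cH^q$ be the Hilbert space of $\R^q$-valued $\mathbb F$-progressive processes with
$$
\|u\|^2:=\E\int_0^\infty \ee^{\kappa s}|u_s|^2\dd s<\infty .
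$$
Standard basis vectors are denoted by $e_1,e_2,\dots$, and the Wasserstein metric on $\mathscr P_2(\R^q)$ by $\mathbf w_2$.

Fix dimensions $m,p\geqslant1$ and real numbers $k_i$, $i\in\mathbf M$. Given an $\mathbb F^0$-progressive $\mathbf u\in\cH^m$, the state $X$ and the output $z$ of a control $u\in\cH^m$ are defined by
\begin{equation}\label{state}
\left\{\begin{aligned}
&\mathrm dX_s=(AX_s+Bv_s+b_s)\dd s+(CX_s+Dv_s+\sigma_s)\dd W_s+(MX_s+Nv_s+\gamma_s)\dd W^0_s,\\
&X_0=x_0,\qquad v_s=u_s+k_{\alpha_s}\mathbf u_s,\qquad z_s=\Gamma X_s+\eta_s\in\R^p .
\end{aligned}\right.
\end{equation}
A \emph{system} consists of a state dimension $n$ and bounded $\mathbb F^0$-progressive matrix processes $A,B,C,D,M,N,\Gamma$ that are dissipative:
\begin{equation}\label{diss}
A+A^\top+C^\top C+M^\top M+\kappa I\leqslant-\varepsilon I\quad\text{for some }\varepsilon>0 .
\end{equation}
It is \emph{additive} if $C=D=0$. The \emph{data} are $x_0\in L^2(\mathcal F_0;\R^n)$, $b,\sigma,\gamma\in\cH^n$, $\eta\in\cH^p$ and $r\in\cH^m$. It\^o's formula for $\ee^{\kappa s}|X_s|^2$ and \eqref{diss} show that
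$$
z=Gv+z^0,
$$
where $G:\cH^m\to\cH^p$ is bounded and linear, and $z^0\in\cH^p$ is a bounded linear function of the data.

A \emph{convex cost} on $\R^q$ is a continuous function $\phi:\R^q\times\mathscr P_2(\R^q)\to\R$ with three properties. It is convex and differentiable in its first variable, its gradient $\nabla\phi$ in that variable is jointly Lipschitz, and $|\phi(x,\mu)|\leqslant K(|x|^2+\mathbf w_2(\mu,\delta_0)^2)$. In particular $\nabla\phi(0,\delta_0)=0$.

For $\xi\in L^2(\Omega^1;\R^q)$, put $\nabla\phi[\xi]:=\nabla\phi(\xi,\mathcal L^1_\xi)$. An \emph{increment} of $\phi$ with base point $\xi$ is a pair $(x,f)$ with $x\in L^2(\Omega^1;\R^q)$ and $f=\nabla\phi[\xi+x]-\nabla\phi[\xi]$. We associate with it the numbers
$$
\fm:=\la\E^1x,\E^1f\ra,\qquad \fc:=\E^1\la x-\E^1x,\,f-\E^1f\ra .
$$
Writing $T_\lambda x:=x+(\lambda-1)\E^1x$, we have $T_\lambda T_{\lambda'}=T_{\lambda\lambda'}$ and $\E^1\la T_\lambda x,f\ra=\lambda\fm+\fc$. Define
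\begin{equation}\label{Lambda}
\Lambda(\phi):=\big\{\lambda\in[0,\infty]\ \big|\ \lambda\fm+\fc\geqslant0\text{ for every increment of }\phi\big\},
\end{equation}
where the inequality means $\fm\geqslant0$ if $\lambda=\infty$. This is a closed interval, possibly empty. By the interior of an interval we mean the interval without its endpoints.

The cost $\phi$ is (displacement) \emph{monotone} if $1\in\Lambda(\phi)$. It is \emph{strongly monotone}, resp.\ \emph{cocoercive}, if for some $\delta>0$ all its increments satisfy
$$
\E^1\la x,f\ra\geqslant\delta\,\E^1|x|^2,\qquad\text{resp.}\qquad \E^1\la x,f\ra\geqslant\delta\,\E^1|f|^2 .
$$
A convex cost that does not depend on $\mu$ is cocoercive. Indeed, by the Baillon--Haddad theorem \cite{BHa}, a convex function with $K$-Lipschitz gradient satisfies $K\la\nabla\phi(x)-\nabla\phi(x'),x-x'\ra\geqslant|\nabla\phi(x)-\nabla\phi(x')|^2$.

Our standing assumption is the following.
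\begin{description}
\item[(H)] For each $i\in\mathbf M$, $L_i$ is a strongly monotone convex cost on $\R^m$, and $F_i$ is a convex cost on $\R^p$.
\end{description}
For given flows of measures $\nu$ and $\mu$, the player's cost is
$$
\mathbf J(u):=\E\int_0^\infty\ee^{\kappa s}\big[L_{\alpha_s}(u_s,\nu_s)+\la r_s,u_s\ra+F_{\alpha_s}(z_s,\mu_s)\big]\dd s .
$$

\noindent{\bf Problem (G).} Find $u\in\cH^m$, with output $z$, that minimizes $\mathbf J$ when $(\mathbf u,\nu,\mu)$ is frozen at $(\E^1u,\mathcal L^1_u,\mathcal L^1_z)$.

\medskip
Such a control is an \emph{equilibrium}. Problem (G) is \emph{well-posed} for a system if for all data there is exactly one equilibrium, and it is a Lipschitz function of the data. A system \emph{has multiple equilibria} if for some data there are at least two.

Put $\theta_i:=1+k_i$. On processes, $T_\theta$ denotes $T_{\theta_{\alpha_s}}$ applied at each time $s$. We also put $\mathbf L(u)_s:=\nabla L_{\alpha_s}(u_s,\mathcal L^1_{u_s})$ and $\mathbf F(z)_s:=\nabla F_{\alpha_s}(z_s,\mathcal L^1_{z_s})$. The operator $T_\theta$ is bounded and self-adjoint, and $\mathbf L$, $\mathbf F$ are Lipschitz maps on $\cH^m$, $\cH^p$.

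\begin{lemma}\label{Le-eq}
Assume {\bf(H)}. A control $u$ is an equilibrium if and only if
\begin{equation}\label{eq}
\mathcal A(u):=\mathbf L(u)+G^*\mathbf F(GT_\theta u+z^0)+r=0 .
\end{equation}
Moreover, given $u'\in\cH^m$ and $z'\in\cH^p$, there are data for which $u'+\hat u$ is an equilibrium whenever
\begin{equation}\label{diff}
\mathbf L(u'+\hat u)-\mathbf L(u')+G^*\big[\mathbf F(z'+GT_\theta\hat u)-\mathbf F(z')\big]=0 .
\end{equation}
\end{lemma}

\begin{proof}
With $(\mathbf u,\nu,\mu)$ frozen, $\mathbf J$ is convex and differentiable on $\cH^m$, with gradient $\nabla L_\alpha(u,\nu)+r+G^*\nabla F_\alpha(z,\mu)$. Setting the gradient to zero and imposing consistency gives \eqref{eq}. For the second claim, take $x_0=b=\sigma=\gamma=0$, $\eta=z'-GT_\theta u'$ and $r=-\mathbf L(u')-G^*\mathbf F(z')$.
\end{proof}

\begin{remark}\label{Re-LQ}
For $\phi(x,\mu)=\frac12\la Qx,x\ra+\la\bar Q\int y\,\mu(\mathrm dy),x\ra$, one has
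$$
\fm=\la(Q+\bar Q)\E^1x,\E^1x\ra,\qquad \fc=\E^1\la Q(x-\E^1x),x-\E^1x\ra .
$$
Under the conditions $Q\geqslant0$ and $Q+\bar Q\geqslant0$ of \cite{WX}, $\phi$ is therefore cocoercive and $\Lambda(\phi)=[0,\infty]$. This is why the intervals \eqref{Lambda} play no role in the LQ theory. The output matrix $\Gamma$ takes the place of the arbitrary semidefinite weight $Q=\Gamma^\top\Gamma$ of that theory.
\end{remark}

\section{Infinite horizon convex mean field games with spillovers---additive individual noise}

When all $k_i>-1$, we define the closed intervals
$$
\cI_L:=\bigcap_{i\in\mathbf M}\theta_i^{-1}\Lambda(L_i),\qquad \cI_F:=\bigcap_{i\in\mathbf M}\Lambda(F_i).
$$
The converse below needs the state costs to react to both means and fluctuations.
\begin{description}
\item[(N)] Some increment of some $F_i$ has $\fm\ne0$, and some increment of some $F_j$ has $\fc\ne0$.
\end{description}
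This holds, for example, if one $F_i$ is strongly monotone. The main result of the section is as follows.

\begin{theorem}\label{Th-add}
Assume {\bf(H)}, and let $k_i>-1$ for all $i\in\mathbf M$.

{\rm(i)} If $(\intr\cI_L)\cap\cI_F\ne\emptyset$, then Problem {\rm(G)} is well-posed for every additive system.

{\rm(ii)} If $\cI_L\cap\cI_F=\emptyset$ and {\bf(N)} holds, then some additive system has multiple equilibria.
\end{theorem}

Under {\bf(N)}, the only case not covered is that in which $\cI_L\cap\cI_F$ is a single endpoint of $\cI_L$. We prepare the proof with a solvability result and two lemmas, stated so that they also serve in Section 4.

\begin{proposition}\label{Pr-suff}
Assume {\bf(H)}. Problem {\rm(G)} is well-posed for a given system in each of the following cases.

{\rm(a)} For some $\lambda\in(0,\infty)$, we have $\lambda\theta_i\in\intr\Lambda(L_i)$ and $\lambda\in\Lambda(F_i)$ for all $i$, and either $\lambda=1$ or the system is additive.

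{\rm(b)} For all $i$, $\theta_i\in\Lambda(L_i)$ and $F_i$ is cocoercive.
\end{proposition}

\begin{proof}
In case (b), put $\lambda=1$. If the system is additive, applying $\E^1$ to \eqref{state} with zero data gives $\E^1G=G\E^1$. Hence $GT_\lambda=T_\lambda G$ in all cases. Take two controls, and denote by $\hat u$, $\hat{\mathbf L}$, $\hat{\mathbf F}$, $\hat{\mathcal A}$ the differences of the corresponding terms in \eqref{eq}. With $\hat z=GT_\theta\hat u$, we obtain
\begin{equation}\label{test}
\la\hat{\mathcal A},T_{\lambda\theta}\hat u\ra=\la\hat{\mathbf L},T_{\lambda\theta}\hat u\ra+\la\hat{\mathbf F},T_\lambda\hat z\ra .
\end{equation}
For almost every $(s,\omega^0)$, the pairs $(\hat u,\hat{\mathbf L})$ and $(\hat z,\hat{\mathbf F})$ are increments of $L_{\alpha_s}$ and $F_{\alpha_s}$.

In case (a), there is $t\in(0,1)$ such that $\lambda\theta_i=t+(1-t)\lambda_i$ with finite $\lambda_i\in\Lambda(L_i)$ for all $i$. Since $T_\lambda$ is affine in $\lambda$, the right side of \eqref{test} is at least $t\delta\|\hat u\|^2$. Put $S:=T_{\lambda\theta}$.

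In case (b), \eqref{test} gives $\la\hat{\mathcal A},T_\theta\hat u\ra\geqslant\delta\|\hat{\mathbf F}\|^2$, while Young's inequality gives
$$
\la\hat{\mathcal A},\hat u\ra\geqslant\frac\delta2\|\hat u\|^2-\frac{\|G\|^2}{2\delta}\|\hat{\mathbf F}\|^2 .
$$
Put $S:=T_\theta+\varepsilon I$, where $\varepsilon>0$ and $\varepsilon\|G\|^2\leqslant2\delta^2$. Then $\la\hat{\mathcal A},S\hat u\ra\geqslant\frac{\varepsilon\delta}2\|\hat u\|^2$.

In both cases $S$ is self-adjoint and invertible, and $S\mathcal A$ is Lipschitz and strongly monotone, uniformly in the data. For small $c>0$, the map $u\mapsto u-cS\mathcal A(u)$ is thus a uniform contraction that is Lipschitz in $(z^0,r)$. Its fixed points are the solutions of \eqref{eq}.
\end{proof}

The next lemma turns a finite algebraic configuration into a game with two equilibria. Let $\varpi:=W_3-W_2$ and $\cG:=\sigma(\varpi)$. An increment $(x,f)$ is called a $\cG$-increment if $x$ and its base point are $\cG$-measurable. Since $\cG$ is atomless, every increment has the same law as some $\cG$-increment.

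\begin{lemma}\label{Le-embed}
Assume {\bf(H)}. Let $\cS_L$ and $\cS_F$ be disjoint finite sets of stages, where each stage $l$ has a regime $i_l$ and a weight $w_l>0$. For $l\in\cS_L$, let $(u_l,y_l)$ be a $\cG$-increment of $L_{i_l}$ and let $B_l\in\R^{n\times m}$. For $l\in\cS_F$, let $(x_l,f_l)$ be a $\cG$-increment of $F_{i_l}$ and let $\Gamma_l\in\R^{p\times n}$. Given a skew-symmetric $\mathsf C\in\R^{n\times n}$ and $\mathsf z\in\R^n$, put
$$
U:=\exp(\varpi\mathsf C),\qquad Z:=U\mathsf z+\sum_{l\in\cS_L}w_lB_lT_{\theta_{i_l}}u_l,\qquad Y:=\sum_{l\in\cS_F}w_l\Gamma_l^\top f_l .
$$
Suppose that
\begin{equation}\label{match}
x_l=\Gamma_lZ\quad(l\in\cS_F),\qquad y_l=-B_l^\top Y\quad(l\in\cS_L).
\end{equation}

{\rm(a)} If $\mathsf C=0$, $\mathsf z=0$ and $Z\not\equiv0$, then some additive system has multiple equilibria.

{\rm(b)} If $\E^1\la U\mathsf z,Y\ra<0$ and some $\theta_i$ is positive, then some system has multiple equilibria.
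\end{lemma}

\begin{proof}
\emph{Step 1. An initial stage.} Number the stages $1,2,\dots$, with those of $\cS_L$ first. In case (b), add a stage $0$ to $\cS_L$ as follows. Choose $i_0$ with $\theta_{i_0}>0$, and an increment $(u_0,y_0)$ of $L_{i_0}$ with base point $0$ and deterministic $u_0\ne0$. Then $\la u_0,y_0\ra>0$. Set
$$
\beta:=-\E^1\la U\mathsf z,Y\ra,\qquad B_0:=\beta^{-1}\mathsf z\,y_0^\top,\qquad w_0:=\frac{\beta}{\theta_{i_0}\la u_0,y_0\ra}.
$$
These choices give
\begin{equation}\label{stage0}
w_0B_0T_{\theta_{i_0}}u_0=\mathsf z,\qquad y_0=-B_0^\top\E^1[U^\top Y].
\end{equation}
Put $U_0:=U$ and $U_l:=I$ for $l\geqslant1$. In both cases we now have $Z=\sum_{l\in\cS_L}w_lU_lB_lT_{\theta_{i_l}}u_l$.

\emph{Step 2. The system.} Stage $l$ takes place in the window $V_l:=[2l+1,2l+2]$. Let $\zeta_s$ be the indicator of the event that $\alpha=i_l$ on $V_l\cap[0,s]$ for every stage $l$, and let $\pi(s):=\E\zeta_s$. The process $\zeta$ is nonincreasing, and $\pi>0$ by irreducibility. If $t$ lies in a window, the value of $\alpha_t$ is prescribed on $\{\zeta_t=1\}$. The Markov property therefore gives
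\begin{equation}\label{markov}
\E[\zeta_s\mid\mathcal F^0_t]=\zeta_t\,\pi(s)/\pi(t),\qquad s\geqslant t .
\end{equation}
For a small $\varepsilon>0$, choose intervals $\Delta_l\subset V_l$ with $\int_{\Delta_l}\ee^{\kappa s}\pi(s)\dd s=\varepsilon w_l$. Let $a:=|\kappa|+1$ and $D=M=N=0$, and define
$$
\begin{aligned}
A&:=-aI+\tfrac12\mathsf C^2\mathbf 1_{[2,3]}(s),&B&:=\varepsilon^{-1}\ee^{(\kappa-a)s}\pi(s)\zeta_s\sum_{l\in\cS_L}B_l\mathbf 1_{\Delta_l}(s),\\
C&:=\mathsf C\,\mathbf 1_{[2,3]}(s),&\Gamma&:=\ee^{as}\zeta_s\sum_{l\in\cS_F}\Gamma_l\mathbf 1_{\Delta_l}(s).
\end{aligned}
$$
These coefficients are bounded and $A+A^\top+C^\top C=-2aI$, so \eqref{diss} holds. With zero data, $\ee^{as}X_s$ is multiplied by $U$ across $[2,3]$. Hence
\begin{equation}\label{G}
(Gv)_s=\zeta_s\Gamma_l\sum_{j\in\cS_L}\varepsilon^{-1}U_jB_j\int_{\Delta_j}\ee^{\kappa t}\pi(t)v_t\dd t,\qquad s\in\Delta_l,\ l\in\cS_F,
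\end{equation}
and $Gv$ vanishes at all other times.

\emph{Step 3. The equilibria.} Let $\xi_l$ be the base point of stage $l$. Define
$$
(u',\hat u,\hat y):=\zeta\sum_{l\in\cS_L}(\xi_l,u_l,y_l)\mathbf 1_{\Delta_l},\qquad
(z',\hat z,\hat f):=\zeta\sum_{l\in\cS_F}(\xi_l,x_l,f_l)\mathbf 1_{\Delta_l}.
$$
These processes are progressive, because stage $0$ is deterministic and the other stages start at time $3$ or later. By the definition of $\zeta$,
$$
\hat y=\mathbf L(u'+\hat u)-\mathbf L(u'),\qquad \hat f=\mathbf F(z'+\hat z)-\mathbf F(z').
$$
Equations \eqref{G} and \eqref{match} give $GT_\theta\hat u=\hat z$.

Now insert \eqref{G} into $\la\hat f,Gv\ra$ for an arbitrary $v\in\cH^m$. The variable $\la\Gamma_l^\top f_l,U_jB_jv_t\ra$ depends on $\omega^0$ only through $\mathcal F^0_t$, so $\zeta_s$ may be replaced by the right side of \eqref{markov}. Integrating in $s$, we get
$$
\la\hat f,Gv\ra=\sum_{j\in\cS_L}\E\int_{\Delta_j}\ee^{\kappa t}\zeta_t\la B_j^\top U_j^\top Y,v_t\ra\dd t=-\la\hat y,v\ra .
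$$
For $j\geqslant1$, the last equality follows from \eqref{match}. For $j=0$, it follows from \eqref{stage0} and the independence of $\varpi$ and $\mathcal F_2$. Thus $G^*\hat f=-\hat y$, which is \eqref{diff}. Since $\hat u\ne0$, Lemma \ref{Le-eq} gives the two equilibria $u'$ and $u'+\hat u$.
\end{proof}

To solve \eqref{match}, we use finitely many types of players. For $n=2,4,8,\dots$, let $\tau_n\in\{1,\dots,n\}$ be the index of the $n$-quantile interval that contains $\varpi$. An increment $(x,f)$ is \emph{simple} if $x$ and its base point are functions of some $\tau_n$; then so is $f$. The $\sigma$-fields $\sigma(\tau_n)$ increase to $\cG$. Hence finitely many simple increments can be written with the same $n$, and the pair $(\fm,\fc)$ of any increment is a limit of the pairs of simple increments.

We identify an $\R^q$-valued function of $\tau_n$ with the $q\times n$ matrix of its values, and write $\mathbf 1:=(1,\dots,1)^\top$.

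\begin{lemma}\label{Le-sym}
Let $(x,f)$ be a simple increment of a convex cost $\phi$, and let $\theta\in\R$. For every $n\times n$ permutation matrix $P$, the pair $(xP,fP)$ is a simple increment of $\phi$. Moreover,
$$
\frac1{n!}\sum_P(fP)^\top\,T_\theta(xP)=\mathsf S(\theta\fm,\fc),\qquad
\mathsf S(a,b):=a\,\mathbf 1\mathbf 1^\top+\frac b{n-1}\big(nI-\mathbf 1\mathbf 1^\top\big).
$$
The symmetric matrix $\mathsf S(a,b)$ has diagonal entries $a+b$, and it is invertible if $ab\ne0$.
\end{lemma}

\begin{proof}
Permuting the types preserves laws, which gives the first claim. The average commutes with all permutation matrices, so it is determined by its trace and the sum of its entries. These are $n(\theta\fm+\fc)$ and $n^2\theta\fm$, as for $\mathsf S(\theta\fm,\fc)$. The eigenvalues of $\mathsf S(a,b)$ are $na$ and $nb/(n-1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Th-add}]
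Part (i) is Proposition \ref{Pr-suff}(a). We prove (ii).

Let $\cC_L\subset\R^2$ be the convex cone generated by the vectors $(\theta_i\fm,\fc)$ of all simple increments of all $L_i$. Let $\cC_F$ be generated by the vectors $(\fm,\fc)$ of all simple increments of all $F_i$. By strong monotonicity, a nonzero deterministic increment gives $(1,0)\in\cC_L$, and a nonzero increment with $\E^1x=0$ gives $(0,1)\in\cC_L$.

Suppose that $\cC_L+\cC_F\ne\R^2$. Then some nonzero form $(a,b)\mapsto\lambda_1a+\lambda_2b$ is nonnegative on both cones, and necessarily $\lambda_1,\lambda_2\geqslant0$. By the density of simple increments, $\lambda_1/\lambda_2\in\cI_L\cap\cI_F$, a contradiction.

We may therefore write $(-1,-1)=c'+c''$ with $c'\in\cC_L$ and $c''\in\cC_F$. The vector $-c''=c'+(1,1)$ is interior to $\cC_L$. By {\bf(N)}, $\cC_F$ contains a vector with no zero coordinate. Adding a small positive multiple of it to $c''$, we obtain
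$$
c\in\cC_F,\qquad -c\in\cC_L,\qquad c\text{ has no zero coordinate}.
$$

Write $-c$ and $c$ as finite positive combinations of the generators, with a common $n$. Replace each increment by its $n!$ permuted copies, and divide its weight equally among them. This defines stages $\cS_L$ and $\cS_F$ for which Lemma \ref{Le-sym} gives
$$
\sum_{l\in\cS_L}w_l\,y_l^\top T_{\theta_{i_l}}u_l=-\mathsf S(c),\qquad \sum_{l\in\cS_F}w_l\,x_l^\top f_l=\mathsf S(c).
$$
Take $\mathsf C=0$, $\mathsf z=0$, $B_l:=y_l^\top$ and $\Gamma_l:=-x_l\mathsf S(c)^{-1}$. As functions of $\tau_n$, the variables $Z$ and $Y$ are then the matrices $-\mathsf S(c)$ and $-I$. So \eqref{match} holds, and Lemma \ref{Le-embed}(a) applies.
\end{proof}

\section{Infinite horizon convex mean field games with spillovers---multiplicative individual noise}

For a general system, $G$ need not commute with $\E^1$, and only the weight $\lambda=1$ remains available in \eqref{test}. The following theorem shows that this restriction is necessary.

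\begin{theorem}\label{Th-mult}
Assume {\bf(H)}.

{\rm(i)} Problem {\rm(G)} is well-posed for every system if $\theta_i\in\intr\Lambda(L_i)$ and $F_i$ is monotone for all $i$. The same holds if $\theta_i\in\Lambda(L_i)$ and $F_i$ is cocoercive for all $i$.

{\rm(ii)} Let all $k_i>-1$, and let some $F_j$ be strongly monotone. If $1\notin\cI_L\cap\cI_F$, then some system has multiple equilibria.

{\rm(iii)} Let the $k_i$ be arbitrary real numbers, and let $F_j(x,\mu)=\frac12\big(\la e_1,x\ra^+\big)^2$ for some $j$. If $\theta_i\notin\Lambda(L_i)$ for some $i$, then some additive system has multiple equilibria.
\end{theorem}

The mechanism behind (ii) is that individual noise can turn a change common to all players into an almost arbitrary heterogeneous one.

\begin{lemma}\label{Le-trig}
The variables $\mathsf K\exp(\varpi\mathsf C)\mathsf z$, where $n\geqslant1$, $\mathsf K\in\R^{q\times n}$, $\mathsf z\in\R^n$ and $\mathsf C\in\R^{n\times n}$ is skew-symmetric, are dense in $L^2(\cG;\R^q)$.
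\end{lemma}

\begin{proof}
Block diagonal rotations produce every finite combination of $\cos(t\varpi)$ and $\sin(t\varpi)$, $t\in\R$, with coefficients in $\R^q$. An element of $L^2(\cG;\R)$ orthogonal to all these sines and cosines is zero, by uniqueness of the Fourier transform.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Th-mult}]
Part (i) follows from Proposition \ref{Pr-suff} with $\lambda=1$.

(ii) Suppose first that $1\notin\cI_F$. Then some $F_i$ has a $\cG$-increment with $\E^1\la x,f\ra<0$. By Lemma \ref{Le-trig} and continuity, we may assume that $x=\mathsf KU\mathsf z$ with $U=\exp(\varpi\mathsf C)$. Apply Lemma \ref{Le-embed}(b) with $\cS_L=\emptyset$ and one stage in $\cS_F$, of weight $1$ and matrix $\mathsf K$.

Now suppose that $\theta:=\theta_i\notin\Lambda(L_i)$ for some $i$. There are $\xi,u^*\in L^2(\cG;\R^m)$ such that
\begin{equation}\label{neg}
\E^1\la\Phi,y(u^*)\ra<0,\qquad\text{where}\quad \Phi:=T_\theta u^*,\quad y(u):=\nabla L_i[\xi+u]-\nabla L_i[\xi].
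\end{equation}
Since $T_\theta$ is invertible, Lemma \ref{Le-trig} allows us to assume that $\Phi=\mathsf KU\mathsf z$.

The map $\psi(\varsigma):=\la e_1,\nabla F_j[\varsigma e_1]\ra$ is Lipschitz and strongly monotone on $L^2(\cG;\R)$, and $\psi(0)=0$. By the contraction argument of Proposition \ref{Pr-suff}, it has a Lipschitz inverse. Let $\Psi$ act as $\psi$ on each of the $m$ coordinates. For large $g>0$, the equation
$$
u=u^*+g^{-1}T_\theta^{-1}\Psi^{-1}\big(-g^{-1}y(u)\big)
$$
has a unique solution $u_g\in L^2(\cG;\R^m)$, because its right side has Lipschitz constant $O(g^{-2})$. Moreover $u_g\to u^*$ as $g\to\infty$. In view of \eqref{neg}, we can fix $g$ so that
\begin{equation}\label{stiff}
y(u_g)=-g\,\Psi\big(g(T_\theta u_g-\Phi)\big),\qquad \E^1\la\Phi,y(u_g)\ra<0 .
\end{equation}

Use the state space $\R^n\times\R^m$, and extend $\mathsf C$ and $\mathsf z$ by zeros. Let $\cS_L$ consist of one stage, with regime $i$, weight $1$, increment $(u_g,y(u_g))$ and matrix $(0,I)^\top$. Then $Z=(U\mathsf z,T_\theta u_g)$. Let $\cS_F$ consist of $m$ stages of regime $j$ and weight $1$, with
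$$
\Gamma_l:=g\,e_1e_l^\top(-\mathsf K,\ I),\qquad x_l:=\Gamma_lZ,\qquad f_l:=\nabla F_j[x_l],\qquad l=1,\dots,m .
$$
These are increments with base point $0$. By \eqref{stiff}, $Y=(\mathsf K^\top y(u_g),-y(u_g))$. Hence \eqref{match} holds, and $\E^1\la(U\mathsf z,0),Y\ra=\E^1\la\Phi,y(u_g)\ra<0$. Lemma \ref{Le-embed}(b) applies.

(iii) There is a simple increment $(u,y)$ of $L_i$ with $\theta_i\fm+\fc=-\beta<0$. If $\theta_i\geqslant0$ this follows from \eqref{Lambda} and density, and if $\theta_i<0$ any nonzero deterministic increment will do. Let $\cS_L$ consist of its permuted copies $(u_l,y_l)$, with weights $1/n!$ and $B_l:=y_l^\top$. With $\mathsf C=0$ and $\mathsf z=0$, we have $Z=\mathsf S(\theta_i\fm,\fc)$, whose diagonal entries equal $-\beta$.

Let $\cS_F$ consist of $n$ stages of regime $j$ and weight $1/\beta$, with $\Gamma_l:=e_1e_l^\top$ and $x_l:=\Gamma_lZ$ for $l=1,\dots,n$. As base point of the $l$th of these stages take $Ke_1$ on $\{\tau_n=l\}$ and $-Ke_1$ elsewhere, where $K$ exceeds all entries of $Z$ in absolute value. Then $f_l=-\beta e_1\mathbf 1_{\{\tau_n=l\}}$, so $Y=-I$. Thus \eqref{match} holds, and Lemma \ref{Le-embed}(a) applies.
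\end{proof}

\section{Explicit spillover thresholds with common noise and regime switching}

We now evaluate the intervals \eqref{Lambda}. A function $\phi\in C^2(\R^q)$ is called \emph{regular} if $\phi(0)=0$, $\nabla\phi(0)=0$ and $\delta I\leqslant\nabla^2\phi\leqslant\chi\delta I$ for some $\delta>0$ and $\chi\geqslant1$. It is a strongly monotone convex cost that does not depend on the law. Define
$$
H(\phi):=\sup_{\xi\in L^2(\Omega^1;\R^q)}\lambda_{\max}\Big(\E^1[\nabla^2\phi(\xi)]\;\E^1[\nabla^2\phi(\xi)^{-1}]\Big),\qquad
\ell(\phi):=\log\frac{\sqrt{H(\phi)}+1}{\sqrt{H(\phi)}-1}.
$$
Here $\lambda_{\max}$ is the largest eigenvalue, and a positive number divided by zero is read as $+\infty$.

\subsection{Thresholds in terms of the Hessian}

\begin{lemma}\label{Le-H}
Let $\phi$ be regular. Then
$$
\Lambda(\phi)=[\ee^{-\ell(\phi)},\ee^{\ell(\phi)}],\qquad 1\leqslant H(\phi)\leqslant\frac{(1+\chi)^2}{4\chi}.
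$$
The lower bound is an equality if and only if $\phi$ is quadratic. The upper bound is an equality if $q=1$ and $\chi=\sup\phi''/\inf\phi''$.
\end{lemma}

\begin{proof}
A finite $\lambda\geqslant0$ belongs to $\Lambda(\phi)$ if and only if $\E^1\la Rx,T_\lambda x\ra\geqslant0$ for all $x$ and all $R=\nabla^2\phi(\xi)$. Sufficiency follows from $f=\int_0^1\nabla^2\phi(\xi+tx)x\dd t$. Necessity follows by replacing $x$ with $tx$ and letting $t\downarrow0$.

Put $\bar x:=\E^1x$ and $w:=x+\frac{\lambda-1}2\bar x$. Then $\E^1w=\frac{\lambda+1}2\bar x$ and
$$
\E^1\la Rx,T_\lambda x\ra=\E^1\la Rw,w\ra-\tfrac14(\lambda-1)^2\la\E^1[R]\bar x,\bar x\ra .
$$
Let $R_*:=\E^1[R^{-1}]^{-1}$ and $w_*:=R^{-1}R_*\E^1w$. Then $\E^1w_*=\E^1w$, and expanding the square gives
\begin{equation}\label{harm}
\E^1\la Rw,w\ra=\la R_*\E^1w,\E^1w\ra+\E^1\la R(w-w_*),w-w_*\ra .
\end{equation}
Minimizing over $w$ for fixed $\bar x$, we see that $\lambda\in\Lambda(\phi)$ if and only if $(\lambda-1)^2\E^1[R]\leqslant(\lambda+1)^2R_*$ for all $\xi$, that is,
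\begin{equation}\label{crit}
|\lambda-1|\sqrt{H(\phi)}\leqslant\lambda+1 .
\end{equation}
Taking $w$ deterministic in \eqref{harm} shows that $\E^1[R]\geqslant R_*$, with equality only if $R$ is a.s.\ constant. So $H(\phi)\geqslant1$, with equality exactly when $\nabla^2\phi$ is constant. As $\Lambda(\phi)$ is a closed interval in $[0,\infty]$, \eqref{crit} yields the stated formula.

For the upper bound we recall the proof of the Kantorovich inequality. Normalize $\delta=1$. Then $R+\chi R^{-1}\leqslant(1+\chi)I$, whence
$$
\E^1[R]\leqslant(1+\chi)I-\chi R_*^{-1}\leqslant\frac{(1+\chi)^2}{4\chi}R_* .
$$
If $q=1$, let $\xi$ take two values with equal probability, at which $\phi''$ approaches its infimum and its supremum. This gives equality in the limit.
\end{proof}

We can now answer the question raised in the introduction.

\begin{theorem}\label{Th-range}
Let each $L_i$ be regular, and let $k_i\in\R$. The following are equivalent.

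{\rm(a)} For every $i\in\mathbf M$,
$$
-\frac2{\sqrt{H(L_i)}+1}\leqslant k_i\leqslant\frac2{\sqrt{H(L_i)}-1}.
$$

{\rm(b)} For all convex costs $F_i$ that do not depend on the law, Problem {\rm(G)} is well-posed for every system.

{\rm(c)} For all convex costs $F_i$ that do not depend on the law, no additive system has multiple equilibria.

\noindent If all $k_i>-1$, these statements are also equivalent to the following one.

{\rm(d)} For $F_i(x)=\frac12|x|^2$, $i\in\mathbf M$, no system has multiple equilibria.
\end{theorem}

\begin{proof}
By Lemma \ref{Le-H}, (a) says that $\theta_i\in\Lambda(L_i)$ for all $i$. The costs in (b) are cocoercive, so (a) implies (b) by Theorem \ref{Th-mult}(i). Clearly (b) implies (c) and (d). Finally, (c) implies (a) by Theorem \ref{Th-mult}(iii), and if all $k_i>-1$, then (d) implies (a) by Theorem \ref{Th-mult}(ii).
\end{proof}

For additive systems with given state costs, the margins $\ell$ of the different costs add up.

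\begin{theorem}\label{Th-sum}
For $i\in\mathbf M$, let $L_i$ and $\phi_i$ be regular, let $k_i,h_i>-1$, and let
$$
F_i(x,\mu):=\phi_i\Big(x+h_i\int y\,\mu(\mathrm dy)\Big).
$$
Problem {\rm(G)} is well-posed for every additive system if, for all $i,j\in\mathbf M$,
\begin{equation}\label{pairs}
\begin{gathered}
\big|\log\big((1+k_i)(1+h_j)\big)\big|<\ell(L_i)+\ell(\phi_j),\\
\Big|\log\frac{1+k_i}{1+k_j}\Big|<\ell(L_i)+\ell(L_j),\qquad
\Big|\log\frac{1+h_i}{1+h_j}\Big|<\ell(\phi_i)+\ell(\phi_j).
\end{gathered}
\end{equation}
If one of these inequalities is strictly reversed, then some additive system has multiple equilibria.
\end{theorem}

\begin{proof}
A pair $(x,f)$ is an increment of $F_i$ if and only if $(T_{1+h_i}x,f)$ is an increment of $\phi_i$. Hence {\bf(N)} holds and $\Lambda(F_i)=(1+h_i)\Lambda(\phi_i)$. On the logarithmic scale, $\theta_i^{-1}\Lambda(L_i)$ has center $-\log(1+k_i)$ and radius $\ell(L_i)$, while $\Lambda(F_j)$ has center $\log(1+h_j)$ and radius $\ell(\phi_j)$. Condition \eqref{pairs} says that the interiors of these finitely many intervals meet pairwise, so they have a common point. A strictly reversed inequality says that two of the closed intervals are disjoint. Both claims now follow from Theorem \ref{Th-add}.
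\end{proof}

\begin{remark}\label{Re-ex}
Let $m=p=1$. In every regime take $F(x)=x^2/2$ and the same regular $L$ with $\sup L''/\inf L''=9$, so that $\ell(L)=\log4$.

(i) With one regime and $k>-1$, the game is well-posed for every additive system. It is well-posed for every system exactly when $-3/4\leqslant k\leqslant3$.

(ii) With two regimes and $k_1=0$, the game is well-posed for every additive system if $-15/16<k_2<15$. If $k_2>15$, some additive system has multiple equilibria, although by (i) this cannot happen in either regime alone. By Remark \ref{Re-LQ}, no such effect occurs for the quadratic costs considered there.
\end{remark}

\subsection{A scalar game with constant coefficients}

The systems of Lemma \ref{Le-embed} have time-dependent coefficients and auxiliary state variables. For asymmetric adjustment costs, the infinite horizon makes both unnecessary. The proof counts stable eigenvalues, as in the indeterminacy criterion of Blanchard and Kahn \cite{BK}.

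\begin{theorem}\label{Th-scalar}
Let there be one regime, and let $m=p=1$, $\kappa=-\rho<0$ and $F(x)=\frac12(x^+)^2$. Let $L$ be regular with $1\leqslant L''\leqslant\chi$, where $\chi>1$. Suppose that $L''=1$ on $[u_0,\infty)$ and $L''=\chi$ on $(-\infty,-u_0]$ for some $u_0>0$. For $g>0$, consider the system with
$$
n=1,\qquad B=1,\qquad \Gamma=g,\qquad A=C=D=M=N=0 .
$$
If $|k|(1+\chi)\leqslant2\sqrt\chi\,(2+k)$, then Problem {\rm(G)} is well-posed for every $g$. Otherwise, for every sufficiently large $g$, there are data with a continuum of equilibria.
\end{theorem}

\begin{proof}
Since $\sqrt{H(L)}=(1+\chi)/(2\sqrt\chi)$, the first claim follows from Theorem \ref{Th-range}. Suppose that $|k|(1+\chi)>2\sqrt\chi\,(2+k)$; in particular $k\ne0$.

\emph{Step 1. A periodic linear equation.} Use $\upsilon$ to split the population into two equal halves. They occupy roles $1$ and $2$, and exchange them at each positive multiple of $t_0:=\rho^{-1}\log\chi$. Let
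$$
R:=\begin{pmatrix}1&0\\0&\chi\end{pmatrix},\qquad \mathsf T:=I+\frac k2\mathbf 1\mathbf 1^\top,\qquad \Pi:=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
For $c>0$ and $g^2>c/t_0$, let $\iota(s)$ equal $1$ during the last $c/g^2$ time units of each period, and $0$ otherwise. Consider $\R^2$-valued functions $X,y$, indexed by the roles, that satisfy
\begin{equation}\label{ode}
\dot X=\mathsf TR^{-1}y,\qquad \dot y=\rho y+g^2\iota(s)\,e_2e_2^\top X
\end{equation}
within each period and are multiplied by $\Pi$ at its end. Put $V:=\rho^{-1}(\chi-1)\mathsf TR^{-1}$. As $g\to\infty$, the period map converges to
$$
\mathsf P(X,y):=\big(\Pi(X+Vy),\ \chi\Pi y+c\,e_1e_2^\top(X+Vy)\big).
$$

For $c=0$, the characteristic polynomial of $\mathsf P$ is $(\mu^2-1)(\mu^2-\chi^2)$. The term containing $c$ has rank one, and multiplies this polynomial by
$$
1-c\mu\,e_2^\top(\mu-\Pi)^{-1}V(\mu-\chi\Pi)^{-1}e_1 .
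$$
Since $e_2^\top(\mu-\Pi)^{-1}=(1,\mu)/(\mu^2-1)$ and $R^{-1}(\mu-\chi\Pi)^{-1}e_1=(\mu,1)^\top/(\mu^2-\chi^2)$, we find
$$
\det(\mu-\mathsf P)=(\mu^2-1)(\mu^2-\chi^2)-\frac{c(\chi-1)}{2\rho}\,\mu\,\big(k\mu^2+2(2+k)\mu+k\big).
$$
Both roots of $k\mu^2+2(2+k)\mu+k$ have modulus less than $\sqrt\chi$. Indeed, for $k\leqslant-1$ they have modulus $1$. For $k>-1$ they are real, with
$$
|\mu|+|\mu|^{-1}=2(2+k)/|k|<\sqrt\chi+1/\sqrt\chi .
$$

By Rouch\'e's theorem, for large $c$ the matrix $\mathsf P$ has three eigenvalues, counted with multiplicity, of modulus less than $\sqrt\chi=\ee^{\rho t_0/2}$. Fix such a $c$. The period map of \eqref{ode} then has the same property for all large $g$. The corresponding real invariant subspace of $\R^4$ has dimension at least three, so it meets the plane $\{X=0\}$ nontrivially. We obtain a nonzero solution with
$$
X(0)=0,\qquad |X(s)|+|y(s)|\leqslant K\ee^{\rho's}\quad\text{for some }\rho'<\rho/2 .
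$$

\emph{Step 2. The equilibria.} Let $\hat u$, $\hat y$, $\hat z$ be the coordinates of $R^{-1}y$, $y$, $gX$ that belong to the player's current role. Let $\hat\iota$ equal $\iota$ in role $2$ and $0$ in role $1$. The processes $\hat u,\hat y,\hat z$ belong to $\cH^1$ and are known at time $0$, and $\hat u\ne0$. The first equation in \eqref{ode} gives $GT_\theta\hat u=\hat z$. The second, together with the growth bound, gives
$$
G^*(\hat\iota\hat z)_s=g\,\ee^{\rho s}\int_s^\infty\ee^{-\rho t}\hat\iota_t\hat z_t\dd t=-\hat y_s .
$$
Let $u':=u_0+|\hat u|$ in role $1$ and $u':=-u_0-|\hat u|$ in role $2$, and let $z':=(2\hat\iota-1)|\hat z|$. These processes lie in $\cH^1$ because $\kappa<0$. For $|t|\leqslant1$,
$$
\mathbf L(u'+t\hat u)-\mathbf L(u')=t\hat y,\qquad \mathbf F(z'+t\hat z)-\mathbf F(z')=t\hat\iota\hat z .
$$
Hence $t\hat u$ solves \eqref{diff}. By Lemma \ref{Le-eq}, all the controls $u'+t\hat u$, $|t|\leqslant1$, are equilibria for the same data.
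\end{proof}

We end with the questions that these results leave open. Theorem \ref{Th-add} does not decide the endpoint case, which in Theorem \ref{Th-sum} corresponds to equality in \eqref{pairs}. Beyond the thresholds we have shown that uniqueness fails, and we have not addressed existence. Finally, our costs are separated in the state and the control. It would be interesting to find the nonlinear counterpart of the cross terms that \cite{WX} admits under its condition (S2).

\begin{thebibliography}{99}

\bibitem{Ahuja} S. Ahuja, Wellposedness of mean field games with common noise under a weak monotonicity condition, \emph{SIAM J. Control Optim.} 54 (2016), 30--48.

\bibitem{ARY} S. Ahuja, W. Ren and T.-W. Yang, Forward-backward stochastic differential equations with monotone functionals and mean field games with common noise, \emph{Stochastic Process. Appl.} 129 (2019), 3859--3892.

\bibitem{BHa} J.-B. Baillon and G. Haddad, Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones, \emph{Israel J. Math.} 26 (1977), 137--150.

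\bibitem{BH} E. Bayraktar and H. Horikawa, Quantitative convergence rates for extended mean field games with volatility control, arXiv:2601.07028.

\bibitem{BSYY} A. Bensoussan, K. C. J. Sung, S. C. P. Yam and S. P. Yung, Linear-quadratic mean field games, \emph{J. Optim. Theory Appl.} 169 (2016), 496--529.

\bibitem{BK} O. J. Blanchard and C. M. Kahn, The solution of linear difference models under rational expectations, \emph{Econometrica} 48 (1980), 1305--1311.

\bibitem{CD} R. Carmona and F. Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I, II}, Springer, 2018.

\bibitem{GMMZ} W. Gangbo, A. R. M\'esz\'aros, C. Mou and J. Zhang, Mean field games master equations with nonseparable Hamiltonians and displacement monotonicity, \emph{Ann. Probab.} 50 (2022), 2178--2217.

\bibitem{Graber} P. J. Graber, Linear quadratic mean field type control and mean field games with common noise, with application to production of an exhaustible resource, \emph{Appl. Math. Optim.} 74 (2016), 459--486.

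\bibitem{GMa} P. J. Graber and E. Matter, New uniqueness results for a mean field game of controls, arXiv:2410.13950.

\bibitem{GM} P. J. Graber and A. R. M\'esz\'aros, On monotonicity conditions for mean field games, \emph{J. Funct. Anal.} 285 (2023), 110095.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--252.

\bibitem{JM} J. Jackson and A. R. M\'esz\'aros, Quantitative convergence for displacement monotone mean field games of controls, arXiv:2507.17014.

\bibitem{KS} S. Z. Khong and A. van der Schaft, On the converse of the passivity and small-gain theorems for input--output maps, \emph{Automatica} 97 (2018), 58--63.

\bibitem{Kob} Z. Kobeissi, On classical solutions to the mean field game system of controls, \emph{Comm. Partial Differential Equations} 47 (2022), 453--488.

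\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{LLMW} M. Li, X. Liu, C. Mou and Z. Wu, Master equations for mean field game of controls: a unification of weak solution notions, arXiv:2609.16524.

\bibitem{MO} A. W. Marshall and I. Olkin, Matrix versions of the Cauchy and Kantorovich inequalities, \emph{Aequationes Math.} 40 (1990), 89--93.

\bibitem{MT} A. Megretski and S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, \emph{J. Math. Systems Estim. Control} 3 (1993), 301--319.

\bibitem{PW} S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999), 825--843.

\bibitem{Strang} W. G. Strang, Eigenvalues of Jordan products, \emph{Amer. Math. Monthly} 69 (1962), 37--40.

\bibitem{WX} Q. Wei and Y. Xu, Infinite horizon linear quadratic mean field control and game problems with common noise and regime switching via conditional McKean--Vlasov FBSDEs, arXiv preprint, November 2025.

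\bibitem{Z} E. H. Zarantonello, \emph{Solving functional equations by contractive averaging}, Technical Report 160, Mathematics Research Center, University of Wisconsin, 1960.

\end{thebibliography}

\end{document}
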